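# Universality Criteria for Sums of Separable Multi-Task Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of separable kernels has the form $K=\sum_{j=1}^m G_jB_j$, where the $G_j$ are scalar kernels and the positive semi-definite operators $B_j$ mix the tasks. Caponnetto, Micchelli, Pontil and Ying proved that, if every $G_j$ is universal, then $K$ is universal exactly when $\sum_jB_j$ is positive definite. We determine what replaces this criterion when the $G_j$ are arbitrary continuous kernels on $\mathbb R^d$. For finitely many tasks we characterize all criteria that occur, and realize each of them with real analytic, strictly positive definite kernels. There are exactly 2, 5 and 20 criteria for $m=1,2,3$, all given by rank conditions. For $m=4$ there are continuum many: along a fixed one-parameter family of two-task mixings, the parameters giving a universal kernel can form any $G_\delta$ set, such as the irrationals. For $m=5$, a Gaussian rank $k$ mixing of $2k$ tasks can be made almost surely universal precisely for $k$ in any prescribed set, which four summands cannot achieve. With infinitely many tasks, continuum many criteria first appear at $m=3$.

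**Keywords.** Multi-task kernels, universal approximation, linear model of coregionalization, systems of subspaces, torsion classes.

## 1. Introduction

Kernels for learning several tasks together are often assembled from scalar ones. One chooses scalar kernels $G_1,\dots,G_m$ on an input space $\mathcal X$ and positive semi-definite operators $B_1,\dots,B_m$ on an output space $\mathcal Y$, and forms

$$K_B(x,t)=\sum_{j=1}^m G_j(x,t)B_j. \tag{1}$$

Such sums appear in multi-task regularization (Evgeniou et al., 2005), as the linear model of coregionalization (see Álvarez et al., 2012) and, with $B_j$ of rank one, as the semiparametric latent factor model (Teh et al., 2005). The $B_j$ are usually fitted to data, so one would like to know which of them make $K_B$ universal. We call the answer the *criterion* of $G=(G_1,\dots,G_m)$.

Caponnetto et al. (2008, Theorem 13) found the criterion when every $G_j$ is universal: $\sum_jB_j$ must be positive definite. Guella (2020, Theorem 3.7) extended this from sums to integrals, again of universal kernels, and Wittwar et al. (2018, Lemma 3.2) gave a counterpart for strict positive definiteness. Carmeli et al. (2010) related universality to density in $L^2$ and studied translation invariant kernels. Guella (2020, 2022) constructed matrix-valued kernels that fail to be universal, or strictly positive definite, although all their scalar projections have the property.

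The hypothesis that every $G_j$ is universal excludes summands that are polynomial, encode an invariance, or ignore some input variables. We know of no earlier description of the criteria that arise without it. Here we give a complete one for finitely many tasks. It shows that the theorem of Caponnetto et al. extends to a finite list of rank conditions for up to three summands, and no further. Table 1 gives the count.

| number of summands | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| finitely many tasks | 2 | 5 | 20 | continuum |
| all separable Hilbert spaces $\mathcal Y$ | 2 | 5 | continuum | continuum |

Table 1: The number of criteria of continuous kernels on $\mathbb R^d$.

Regularity does not reduce these possibilities for finitely many tasks, since each criterion is realized by entire, strictly positive definite kernels. For such kernels, $K_B$ interpolates arbitrary finite data as soon as $\sum_jB_j$ is positive definite. The failures of universality that we exhibit are therefore invisible to interpolation.

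Several ideas are borrowed. Our starting point is the annihilator computation of Caponnetto et al. (2008). The contrast between three, four and five subspaces of a vector space, and the encoding of matrices by their graphs, are classical (Brenner, 1967; Gabriel, 1972; Gelfand and Ponomarev, 1972). The algebraic argument in Section 4 is that of Dickson (1966). Lemma 5 is modeled on the construction of operators with a prescribed point spectrum (Kalisch, 1972; Nikol'skaya, 1974).

Section 2 restates universality in terms of subspaces and presents two examples. Section 3 proves the classification, Theorem 3. Section 4 recasts it as two rules of inference. Section 5 derives Table 1 and the claims made in the examples.

## 2. Kernels and Systems of Subspaces

All vector spaces are real, $\mathcal X$ is a nonempty Hausdorff space, $\mathcal Y$ is a Hilbert space and $\mathbb N_m=\{1,\dots,m\}$. Scalar kernels are continuous and positive semi-definite. An operator $B$ is *positive definite* if $(By,y)>0$ for all $y\neq0$.

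For compact $\mathcal Z\subseteq\mathcal X$, let $\mathcal M(\mathcal Z)$ be the space of regular signed measures and $\mathcal M(\mathcal Z,\mathcal Y)$ that of regular $\mathcal Y$-valued measures of bounded variation. For $\mu\in\mathcal M(\mathcal Z,\mathcal Y)$ we write $\mu_y=(y,\mu(\cdot))$. A kernel $K$ is *universal* if, for every compact $\mathcal Z$, the sections $K(\cdot,x)y$ with $x\in\mathcal Z$, $y\in\mathcal Y$ span a dense subspace of $\mathcal C(\mathcal Z,\mathcal Y)$.

**Definition 1** *A system $R=(\mathcal Y;R_1,\dots,R_m)$ is a vector space together with $m$ subspaces. A morphism $T:R\to R'$ is a linear map of the ambient spaces such that $TR_j\subseteq R_j'$ for all $j\in\mathbb N_m$.*

Two systems are attached to (1). The first is $R(B)$, which consists of the closures $R_j$ of the ranges of the $B_j$ in $\mathcal Y$. The second is $N(\mathcal Z)$, which consists of the subspaces

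$$N_j(\mathcal Z)=\Big\{\nu\in\mathcal M(\mathcal Z):\iint G_j(x,t)\,d\nu(x)\,d\nu(t)=0\Big\}$$

of $\mathcal M(\mathcal Z)$. If $\phi_j(x)=G_j(\cdot,x)$ is the canonical feature map, the double integral equals $\|\int\phi_j\,d\nu\|^2$. Hence $N_j(\mathcal Z)$ is the annihilator of the functions $(\phi_j(\cdot),w)$. It is weak\* closed and increases with $\mathcal Z$.

**Lemma 2** *The kernel $K_B$ fails to be universal if and only if, for some compact $\mathcal Z$ and some nonzero $\mu\in\mathcal M(\mathcal Z,\mathcal Y)$, the bounded map $y\mapsto\mu_y$ is a morphism $R(B)\to N(\mathcal Z)$. If $\dim\mathcal Y<\infty$, this just means that some nonzero morphism $R(B)\to N(\mathcal Z)$ exists.*

**Proof** We use two results of Caponnetto et al. (2008, Theorem 4 and Lemma 10). First, if $K(x,t)=\Phi^*(x)\Phi(t)$ with $\Phi$ continuous, then the sections of $K$ and the functions $\Phi^*(\cdot)w$ have the same closed span in $\mathcal C(\mathcal Z,\mathcal Y)$. Second, the dual of this space is $\mathcal M(\mathcal Z,\mathcal Y)$.

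Take $\Phi(x)y=(\phi_j(x)\otimes\sqrt{B_j}\,y)_{j\in\mathbb N_m}$. The closed span is then generated by the functions $(\phi_j(\cdot),w)y$ with $y\in R_j$, $j\in\mathbb N_m$. A measure $\mu$ annihilates them exactly when $\mu_y\in N_j(\mathcal Z)$ for all $y\in R_j$ and all $j$. The Hahn–Banach theorem gives the first claim. In finite dimension, every linear map $\mathcal Y\to\mathcal M(\mathcal Z)$ has the form $y\mapsto\mu_y$. ■

Let $\mathcal S_n$ be the set of systems in $\mathbb R^n$. Identifying subspaces with their orthogonal projections makes it a compact subset of $\mathbb R^{mn^2}$. Let $\mathcal S$ be the disjoint union of the spaces $\mathcal S_n$, $n\ge0$.

By Lemma 2, universality for finitely many tasks depends only on the isomorphism class of $R(B)$. We therefore record the criterion of $G$ as

$$\mathcal U(G)=\{R(B)\in\mathcal S:K_B\text{ is universal}\},$$

with the zero system included. For $J\subseteq\mathbb N_m$, let $L_J\in\mathcal S_1$ be the system whose $j$-th subspace is $\mathbb R$ if $j\in J$ and $0$ otherwise.

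The following examples show what a criterion can look like. In both, the scalar kernels are entire and strictly positive definite on $\mathbb R^d$. The proofs are in Section 5.

**Example 1** *There are $G_1,\dots,G_4$ such that the kernel*

$$G_1\begin{pmatrix}1&0\\0&0\end{pmatrix}+G_2\begin{pmatrix}0&0\\0&1\end{pmatrix}+G_3\begin{pmatrix}1&1\\1&1\end{pmatrix}+G_4\begin{pmatrix}1&s\\s&s^2\end{pmatrix} \tag{2}$$

*is universal if and only if $s$ is irrational. The irrationals may be replaced by any $G_\delta$ subset of $\mathbb R$, such as a single point or the Liouville numbers, and by no other set.*

**Example 2** *There are $G_1,\dots,G_5$ with the following property. If $b_1,\dots,b_5$ are independent standard Gaussian $2k\times k$ matrices, then $\sum_jG_jb_jb_j^T$ is almost surely universal when $k$ is prime, and almost surely not universal otherwise.*

## 3. Universality by Obstructions

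For $\mathcal A\subseteq\mathcal S$, let ${}^\perp\mathcal A$ be the set of $R\in\mathcal S$ that admit no nonzero morphism to any member of $\mathcal A$. We regard the members of $\mathcal A$ as obstructions to universality. The main result says that any $\sigma$-compact family of obstructions can be prescribed, and that every criterion arises in this way.

**Theorem 3** *Let $m,d\ge1$ and $\mathcal U\subseteq\mathcal S$. The following are equivalent.*

1. *$\mathcal U=\mathcal U(G)$ for some kernels on some second countable, locally compact space.*
2. *$\mathcal U={}^\perp\mathcal A$ for some $\sigma$-compact $\mathcal A\subseteq\mathcal S$ containing a nonzero system.*
3. *$\mathcal U=\mathcal U(G)$ for some strictly positive definite kernels on $\mathbb R^d$ that extend to entire functions on $\mathbb C^{2d}$.*

*In statement 3, the input space may also be taken to be $[-1,1]^d$.*

**Proof** Lemma 4 below shows that 1 implies 2. Lemma 5 and Proposition 7 show that 2 implies 3, because linear maps on a finite dimensional space are Hilbert–Schmidt. Clearly 3 implies 1. ■

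**Lemma 4** *If $\mathcal X$ is second countable and locally compact, then $\mathcal U(G)={}^\perp\mathcal A$ for a $\sigma$-compact family $\mathcal A$ containing $L_\emptyset$.*

**Proof** Let $\mathcal A$ consist of the $F\in\mathcal S$ that admit an injective morphism into some $N(\mathcal Z)$. It contains $L_\emptyset$. A nonzero morphism $T:R\to N(\mathcal Z)$ factors through the system $(T\mathcal Y;TR_1,\dots,TR_m)$, which is isomorphic to a member of $\mathcal A$. Conversely, a nonzero morphism from $R$ to a member of $\mathcal A$ yields one into some $N(\mathcal Z)$. So $\mathcal U(G)={}^\perp\mathcal A$ by Lemma 2.

There is a sequence of compact metrizable subsets of $\mathcal X$ such that every compact set lies in one of them. Fix a member $\mathcal Z$ of this sequence and a dense sequence $(g_l)$ in the unit ball of $\mathcal C(\mathcal Z)$. The formula $|\nu|_*^2=\sum_l2^{-l}(\int g_l\,d\nu)^2$ defines a norm that is weak\* continuous on bounded sets.

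For $n,r\in\mathbb N$, consider the set of $F\in\mathcal S_n$ that admit a morphism $T:F\to N(\mathcal Z)$ with

$$\|T\|\le r,\qquad |Ty|_*\ge\|y\|\quad\text{for all }y\in\mathbb R^n. \tag{3}$$

Apart from the zero system, $\mathcal A$ is the union of these countably many sets. It remains to see that each is closed in $\mathcal S_n$.

Let $F^{(i)}\to F$, with projections $P_j^{(i)}\to P_j$ and morphisms $T_i$ satisfying (3). After passing to a subsequence, $T_iy\to Ty$ weak\* for every $y$, and $T$ satisfies (3). Moreover, $T_iP_j^{(i)}y\to TP_jy$ weak\*, so $TP_jy\in N_j(\mathcal Z)$. Thus $T$ is a morphism on $F$. ■

For the converse, we first merge the obstructions into a single system. The point is to do so without creating new obstructions.

**Lemma 5** *Let $\mathcal A\subseteq\mathcal S$ be $\sigma$-compact and contain a nonzero system. There is a system $H$ of closed subspaces of a nonzero separable Hilbert space such that $R\in\mathcal S$ admits a nonzero morphism to $H$ if and only if $R\notin{}^\perp\mathcal A$.*

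**Proof** A morphism into an orthogonal direct sum is nonzero exactly when one of its components is. We may therefore assume that $\mathcal A$ is a nonempty compact subset of $\mathcal S_k\subseteq\mathbb R^q$, where $k\geq1$ and $q=mk^2$. Write a point of $\mathbb R^q$ as an $m$-tuple of matrices $s=(s_1,\dots,s_m)$ and put $Q_j(s)=I-s_j$. For $s\in\mathcal A$, the $j$-th subspace of the system $s$ is $\ker Q_j(s)$.

Let $\mathcal W$ be the space of distributions in the Sobolev space of order $-q$ on $\mathbb R^q$ whose support lies in $\mathcal A$. It is a separable Hilbert space, it contains $\delta_s$ for $s\in\mathcal A$, and multiplication by any smooth function is bounded on it. Define $H$ by the closed subspaces

$$H_j=\{u\in\mathcal W^k:Q_ju=0\}$$

of $\mathcal W^k$. If $T$ is a nonzero morphism from $R$ to $s\in\mathcal A$, then $y\mapsto(Ty)\delta_s$ is a nonzero morphism from $R$ to $H$.

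Now let $R\in{}^\perp\mathcal A\cap\mathcal S_n$, with projections $P_j$. Define a linear operator on $k\times n$ matrices by

$$\Theta(s)U=\sum_{j\in\mathbb N_m}Q_j(s)^TQ_j(s)\,UP_j.$$

In the Frobenius inner product, $(\Theta(s)U,U)=\sum_j\|Q_j(s)UP_j\|^2$. For $s\in\mathcal A$ this vanishes only if $U$ is a morphism from $R$ to $s$, that is, only if $U=0$. So the polynomial $\det\Theta$ has no zero on $\mathcal A$.

A morphism $R\to H$ is a $k\times n$ matrix $U$ with entries in $\mathcal W$ such that $Q_jUP_j=0$ for all $j$. Then $\Theta U=0$, and multiplying by the adjugate of $\Theta$ gives $(\det\Theta)U=0$. Since $\det\Theta$ has no zero on the support of $U$, we get $U=0$. ■

Next we turn $H$ into a system of annihilators. Let $p_l$ be the Chebyshev polynomials, $p_l(\cos\theta)=\cos l\theta$. The following lemma is proved in the appendix.

**Lemma 6** *Let $\nu$ be a compactly supported signed measure on $\mathbb R$ with $\int p_l\,d\nu=0$ for every integer $l\ge0$ outside $\{2,4,8,\dots\}$. Then $\nu$ is supported in $[-1,1]$, and $\sum_l(\int p_l\,d\nu)^2\le c\|\nu\|^2$ for an absolute constant $c$.*

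**Proposition 7** *Let $H=(\mathcal H;H_1,\dots,H_m)$ be a system of closed subspaces of a nonzero separable Hilbert space, and let $\mathcal X$ be $\mathbb R^d$ or $[-1,1]^d$. There are entire, strictly positive definite kernels $G_1,\dots,G_m$ such that, for every $\mathcal Y$ and $B$:*

1. *$K_B$ is universal if there is no nonzero bounded morphism $R(B)\to H$;*
2. *$K_B$ is not universal if there is a nonzero Hilbert–Schmidt morphism $R(B)\to H$.*

**Proof** Choose countable dense sets $\mathcal V_0\subseteq\mathcal H$ and $\mathcal V_j\subseteq H_j^\perp$. Applying the Gram–Schmidt process to their union gives an orthonormal basis $(e_k)_{k\in I}$ of $\mathcal H$, with $I\subseteq\mathbb N$, in which every vector of every $\mathcal V_j$ has a finite expansion.

For each $j\in\mathbb N_m$, list the following polynomials on $\mathbb R^d$ as $f_{j1},f_{j2},\dots$:

- (a) all monomials divisible by one of $x_2,\dots,x_d$;
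- (b) $p_l(x_1)$, for $l\ge0$ not of the form $2^k$ with $k\in I$;
- (c) $\sum_k(a,e_k)\,p_{2^k}(x_1)$, for $a\in\mathcal V_j$.

Set

$$G_j(x,t)=\sum_{l\in\mathbb N}c_{jl}f_{jl}(x)f_{jl}(t),\qquad c_{jl}=2^{-l}\Big(1+\max_{z\in\mathbb C^d,\ \|z\|\le l}|f_{jl}(z)|^2\Big)^{-1}.$$

The series converges locally uniformly on $\mathbb C^{2d}$, so $G_j$ is entire. Also, $N_j(\mathcal Z)$ consists of the measures on $\mathcal Z$ that annihilate every $f_{jl}$.

For $h\in\mathcal H$, let $\iota h$ be the image, under $\theta\mapsto(\cos\theta,0,\dots,0)$, of the measure

$$\frac2\pi\sum_{k\in I}(h,e_k)\cos(2^k\theta)\,d\theta\quad\text{on }[0,\pi].$$

It annihilates (a) and (b), and its integral against the polynomial (c) is $(a,h)$.

Conversely, let a compactly supported measure $\nu$ annihilate (a) and (b). By (a) and the Weierstrass theorem, $x_i\nu=0$ for $i\ge2$, so $\nu$ lives on the first axis. By Lemma 6, the vector $h=\sum_k(\int p_{2^k}\,d\nu)e_k$ is well defined and $\|h\|^2\le c\|\nu\|^2$. The measures $\nu$ and $\iota h$ have the same moments, so they are equal.

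We have shown that $\iota$ has a bounded inverse on its range, and that $N_j(\mathcal Z)$ consists of the measures in $\iota H_j$ supported in $\mathcal Z$. These measures have no atoms, so $G_j$ is strictly positive definite.

To prove statement 1, suppose $K_B$ is not universal. Lemma 2 gives a nonzero bounded morphism $T:R(B)\to N(\mathcal Z)$. If $\sum_jR_j$ is dense in $\mathcal Y$, then every $Ty$ annihilates (a) and (b), and $\iota^{-1}T$ is a nonzero bounded morphism to $H$. If it is not dense, any bounded rank one map $\mathcal Y\to\mathcal H$ vanishing on it is such a morphism.

To prove statement 2, let $T:R(B)\to H$ be nonzero and Hilbert–Schmidt. The series $\frac2\pi\sum_k\cos(2^k\theta)\,T^*e_k$ converges in $L^2([0,\pi],\mathcal Y)$. Use it as a density in the construction of $\iota$. This gives a nonzero $\mathcal Y$-valued measure $\mu$ of bounded variation with $\mu_y=\iota Ty$, and Lemma 2 applies. ■

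## 4. Further Perspectives on the Criteria

Criteria can also be recognized without naming obstructions. For a system $R$ and a subspace $V$ of its ambient space, let $R|_V$ consist of the subspaces $R_j\cap V$ of $V$. Let $R/V$ consist of the images of the $R_j$ in the quotient by $V$. Consider two rules for a family $\mathcal U\subseteq\mathcal S$.

- **(R1)** If $R\in\mathcal U$ and some morphism $R\to R'$ maps onto the ambient space of $R'$, then $R'\in\mathcal U$.
- **(R2)** If $R|_V$ and $R/V$ are isomorphic to members of $\mathcal U$, then $R\in\mathcal U$.

These are the axioms of a torsion class (Dickson, 1966), written for systems. In terms of kernels, (R1) says that universality survives adding positive semi-definite matrices to the $B_j$, and replacing each $B_j$ by $TB_jT^*$ with $T$ onto. Rule (R2) says that $K_B$ is universal if both the Schur complements of the $B_j$ onto $V$ and their compressions to $V^\perp$ give universal kernels.

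The next theorem shows that no other rule of inference holds for all kernels. We write $\mathcal U^\perp$ for the set of $F\in\mathcal S$ that receive no nonzero morphism from a member of $\mathcal U$.

**Theorem 8** *Let $\mathcal U$ be a proper subset of $\mathcal S$ containing the zero system.*

1. *$\mathcal U$ is the criterion of some kernels on some Hausdorff space if and only if it obeys (R1) and (R2).*
2. *$\mathcal U$ satisfies the conditions of Theorem 3 if and only if, in addition, $\mathcal U^\perp$ is $\sigma$-compact.*

**Proof** Every criterion obeys the rules, by Lemma 2. For (R1), compose morphisms. For (R2), note that a morphism $R\to N(\mathcal Z)$ must vanish on $V$, so it factors through $R/V$ and is zero.

Suppose $\mathcal U$ obeys the rules. We claim that

$$\mathcal U={}^\perp(\mathcal U^\perp). \tag{4}$$

The inclusion from left to right is clear. Given $R\notin\mathcal U$, choose a quotient $F=R/V\notin\mathcal U$ of least dimension. It is nonzero. Suppose that $T$ is a nonzero morphism from a member of $\mathcal U$ to $F$, with range $V'$. Then $F|_{V'}\in\mathcal U$ by (R1), and $F/V'\in\mathcal U$ by minimality. This contradicts (R2). Hence $F\in\mathcal U^\perp$, and the quotient map $R\to F$ proves (4).

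To finish statement 1, let $\mathcal X$ be the discrete space of pairs $(F,p)$ with $F\in\mathcal U^\perp$ and $1\le p\le\dim F$. Let $G_j$ be block diagonal, its block at $F$ being the orthogonal projection onto $F_j^\perp$. Every compact set lies in a finite union $\mathcal Z$ of blocks, and $N(\mathcal Z)$ is the direct sum of the corresponding systems $F$. Lemma 2 and (4) give $\mathcal U(G)=\mathcal U$.

In statement 2, sufficiency follows from (4). For necessity, let $\mathcal U={}^\perp\mathcal A$ with $\mathcal A$ $\sigma$-compact. We observe that a nonzero $R$ lies in $\mathcal U^\perp$ if and only if there is a nonzero morphism $T:R\to F\in\mathcal A$ with $R|_{\ker T}\in\mathcal U^\perp$. Indeed, if $R\in\mathcal U^\perp$, then $R\notin\mathcal U$, so some $T$ exists, and every $R|_V$ lies in $\mathcal U^\perp$. Conversely, given such a $T$, any morphism from a member of $\mathcal U$ to $R$ has range in $\ker T$ and is therefore zero.

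We now use induction on $n$. For $k\geq1$ and $l<n$, consider the tuples $(R,F,T,R',\kappa)$ in which:

- $R\in\mathcal S_n$, $F\in\mathcal S_k$ and $R'\in\mathcal S_l$;
- $T:R\to F$ is a nonzero morphism;
- $\kappa$ is an isomorphism of $R'$ onto $R|_{\ker T}$.

They form a semialgebraic set, which is $\sigma$-compact. It stays $\sigma$-compact when we impose $F\in\mathcal A$ and, by the induction hypothesis, $R'\in\mathcal U^\perp$. By the observation, $\mathcal U^\perp\cap\mathcal S_n$ is the union over $k$ and $l$ of the projections of these sets. So it is $\sigma$-compact. ■

## 5. The Criteria for a Given Number of Summands

We now apply Theorem 3. Throughout, *realized* means realized by entire, strictly positive definite kernels on $\mathbb R^d$, for any given $d$.

### 5.1 At Most Three Summands

Let $\mathcal D(G)$ be the family of sets $J\subseteq\mathbb N_m$ for which the scalar kernel $\sum_{j\in J}G_j$ is not universal. Equivalently, $L_J\notin\mathcal U(G)$. This family is a *down-set*: it contains $\emptyset$ and is closed under taking subsets. For a down-set $\mathcal D$, consider the condition

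$$\sum_{j\notin J}B_j\ \text{ is positive definite for every }J\in\mathcal D. \tag{5}$$

The theorem of Caponnetto et al. is the case $\mathcal D=\{\emptyset\}$.

**Theorem 9** *Let $m\le3$, let $\mathcal X$ be any Hausdorff space and let $0<\dim\mathcal Y<\infty$. The criterion of $G$ is (5) with $\mathcal D=\mathcal D(G)$, with one possible exception. If $m=3$ and $\mathcal D(G)=\{J:|J|\le1\}$, it may instead be*

$$\text{the subspaces }\ker B_1,\ \ker B_2,\ \ker B_3\text{ are linearly independent.} \tag{6}$$

*All these criteria are realized, and there are 2, 5 and 20 of them for $m=1,2,3$. For $m\le2$, condition (5) characterizes universality for every nonzero Hilbert space $\mathcal Y$.*

**Proof** Let $E$ be the plane $\{a\in\mathbb R^3:a_1+a_2+a_3=0\}$ with the three lines $E_j$ on which $a_j=0$.

A morphism $R(B)\to L_J$ is a functional vanishing on $R_j$ for $j\notin J$. A morphism $R(B)\to E$ is given by vectors $y_j\in\ker B_j$ with sum zero. Thus (5) describes ${}^\perp\{L_J:J\in\mathcal D\}$, and (6) describes ${}^\perp\{E\}$. Both are realized, by Theorem 3.

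The first family omits $L_I$ exactly when $I\in\mathcal D$. The second omits $L_I$ exactly when $|I|\le1$, and it also omits $E$. When $\mathcal D=\{J:|J|\le1\}$, the first family contains $E$. So the listed criteria are distinct. The numbers of down-sets are 2, 5 and 19.

Over any field, a finite dimensional system of at most three subspaces is a direct sum of copies of the $L_J$ and, for $m=3$, of $E$ (Brenner, 1967; Gabriel, 1972). By Lemma 2, a direct sum belongs to a criterion exactly when each summand does. So a criterion is determined by $\mathcal D(G)$ and by whether it contains $E$.

Now $E|_{E_j}\cong L_{\{j\}}$ and $E/E_j\cong L_{\mathbb N_3\setminus\{j\}}$. If $\mathcal D(G)$ contains a pair, (R1) excludes $E$. If it contains no pair and omits a singleton, (R2) includes $E$. Only the stated exceptional case leaves a choice, so the list is complete.

Finally, let $\mathcal Y\neq0$ be arbitrary and $m=2$; the case $m=1$ is Theorem 12 of Caponnetto et al. (2008). Suppose (5) fails at $J$. Choose $y_0\ne0$ in $\bigcap_{j\notin J}\ker B_j$, and a nonzero $\nu\in\bigcap_{j\in J}N_j(\mathcal Z)$ for a suitable $\mathcal Z$. Lemma 2 with $\mu=y_0\nu$ shows that $K_B$ is not universal.

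Suppose (5) holds, and let $T:R(B)\to N(\mathcal Z)$ be a bounded morphism. Then $\{1,2\}\notin\mathcal D(G)$, so $N_1\cap N_2=0$. There are three cases.

- If neither $G_j$ is universal, then $R_1=R_2=\mathcal Y$.
- If exactly one $G_j$ is universal, then $R_j=\mathcal Y$ and $N_j=0$.
- If both are universal, then $N_1=N_2=0$ and $R_1+R_2$ is dense.

In each case $T=0$. ■

### 5.2 Rank One Mixing

Let $\mathcal G$ be the open set of $n\times m$ matrices $b=(b_1,\dots,b_m)$ in which any $n$ columns are linearly independent. On $\mathcal G$ the ranks of all sums of the matrices $b_jb_j^T$ are constant. Nevertheless, universality can vary almost arbitrarily.

**Theorem 10** *Let $n\ge2$, $m\ge n+2$ and $\Omega\subseteq\mathcal G$. There are kernels on $\mathbb R^d$ with*

$$\Omega=\Big\{b\in\mathcal G:\sum_{j\in\mathbb N_m}G_jb_jb_j^T\text{ is universal}\Big\}$$

*if and only if $\Omega$ is a $G_\delta$ set that is invariant under $b\mapsto AbD$ for all invertible $A$ and invertible diagonal $D$. Every such set is realized.*

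**Proof** If $\mathcal A$ is $\sigma$-compact, then so is the set of triples $(R,F,T)$ with $F\in\mathcal A$ and $T:R\to F$ a nonzero morphism. Its projection is the complement of ${}^\perp\mathcal A$. By Theorem 3, every criterion on $\mathbb R^d$ is therefore a $G_\delta$ set. The system $R^b$ of the lines spanned by the $b_j$ depends continuously on $b$, and $R^{AbD}\cong R^b$. This proves necessity.

Conversely, $\mathcal A=\{L_\emptyset\}\cup\{R^b:b\in\mathcal G\setminus\Omega\}$ is $\sigma$-compact. There is no nonzero morphism $R^b\to L_\emptyset$, since the $b_j$ span $\mathbb R^n$.

Suppose that a morphism $T:R^b\to R^{b'}$ has rank $r$ with $0<r<n$. At most $n-r$ of the $b_j$ lie in its kernel, and at most $r$ of the $b_j'$ lie in its range. Every index $j$ is of one of these two kinds, so $m\le n$, a contradiction. Hence a nonzero morphism is invertible, and then $b'=TbD$ for an invertible diagonal $D$. It follows that $R^b\in{}^\perp\mathcal A$ exactly when $b\in\Omega$. Now apply Theorem 3. ■

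For $k\times k$ matrices $A_1,\dots,A_r$, define a system of $r+3$ subspaces by

$$F(A_1,\dots,A_r)=\big(\mathbb R^k\oplus\mathbb R^k;\ \mathbb R^k\oplus0,\ 0\oplus\mathbb R^k,\ \operatorname{graph}I,\ \operatorname{graph}A_1,\dots,\operatorname{graph}A_r\big).$$

A morphism between two such systems respects the first three subspaces, so it has the form $S\oplus S$. The remaining subspaces impose

$$SA_i=A_i'S,\qquad i\in\mathbb N_r. \tag{7}$$

The system of the kernel (2) is $F(s)$. By (7), a nonzero morphism $F(s)\to F(s')$ exists only if $s=s'$. Given a $G_\delta$ set $\Omega\subseteq\mathbb R$, apply Theorem 3 to $\{L_\emptyset\}\cup\{F(s):s\notin\Omega\}$. This realizes $\Omega$ in Example 1. No other set occurs, because criteria are $G_\delta$ sets.

Adding zero kernels, we obtain continuum many criteria for every $m\ge4$. There cannot be more on $\mathbb R^d$, since there are only continuum many continuous kernels.

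### 5.3 Random Mixing

Let $B_j=b_jb_j^T$, where the $b_j$ are independent standard Gaussian $2k\times k$ matrices. For kernels on $\mathbb R^d$, let $\Lambda(G)$ be the set of $k\in\mathbb N$ for which $K_B$ is almost surely universal.

**Theorem 11** *If $m\le4$, then $\Lambda(G)$ is one of $\emptyset$, $\{1\}$ and $\mathbb N$. If $m=5$, then every set $\Lambda\subseteq\mathbb N$ is realized as $\Lambda(G)$, with $K_B$ almost surely not universal for $k\notin\Lambda$.*

**Proof** By adding zero kernels we may assume $m\in\{4,5\}$. Almost surely $R_1,R_2,R_3$ are pairwise complementary, and a change of basis turns them into the first three subspaces of $F(\cdot)$. Conditionally on this basis, the remaining subspaces are graphs of independent matrices whose laws are equivalent to Lebesgue measure. So we must decide whether $F(A_1,\dots,A_{m-3})\in\mathcal U(G)$ for almost all choices of the matrices.

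Let $m=5$, and let $\mathcal O_k$ be the set of pairs $(A_1,A_2)$ that generate the algebra of all $k\times k$ matrices. Its complement is an algebraic set. It is a proper one, because a diagonal matrix with distinct entries and the all-ones matrix form a pair in $\mathcal O_k$. Thus $\mathcal O_k$ is open and has full measure.

If $S\ne0$ satisfies (7) for pairs in $\mathcal O_k$ and $\mathcal O_{k'}$, then its kernel and range are invariant subspaces. So $S$ is invertible and $k=k'$. Apply Theorem 3 to

$$\mathcal A=\{L_\emptyset\}\cup\{F(A_1,A_2):(A_1,A_2)\in\mathcal O_k,\ k\notin\Lambda\}.$$

For a pair in $\mathcal O_k$, the system $F(A_1,A_2)$ lies in ${}^\perp\mathcal A$ exactly when $k\in\Lambda$.

Let $m=4$. For $z\in\mathbb C$, let $M_z$ be the $1\times1$ matrix $z$ if $z$ is real, and the real $2\times2$ matrix of multiplication by $z$ otherwise. The set $\Sigma=\{z:F(M_z)\notin\mathcal U(G)\}$ is Borel. Almost every matrix $A$ has simple spectrum, and is then similar to a direct sum of blocks $M_z$. For such $A$, we have $F(A)\in\mathcal U(G)$ exactly when the spectrum of $A$ avoids $\Sigma$.

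Near a matrix with simple spectrum, each real eigenvalue is a submersion into $\mathbb R$ and each nonreal eigenvalue is a submersion into $\mathbb C$. Hence $1\in\Lambda(G)$ if and only if $\Sigma\cap\mathbb R$ has length zero. For $k\ge2$, we have $k\in\Lambda(G)$ if and only if, in addition, $\Sigma$ has area zero. This last condition does not depend on $k$. ■

Example 2 is the case where $\Lambda$ is the set of primes.

### 5.4 Infinitely Many Tasks

For infinite dimensional $\mathcal Y$, three summands already give continuum many criteria, even if the $B_j$ have finite trace. The construction uses graphs of operators whose ranges meet only in zero, a familiar device in the study of three subspaces (see Enomoto and Watatani, 2014, Example 5).

**Theorem 12** *For $\theta\in(0,1)$ there are triples $G^\theta$ of entire, strictly positive definite kernels on $\mathbb R^d$, and triples $B^\theta$ of positive trace class operators on one separable Hilbert space, with the following properties.*

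1. *The kernel $\sum_jG_j^\theta B_j^\tau$ is universal if $\tau>\theta$, and is not universal if $\tau=\theta$.*
2. *For finitely many tasks, all the $G^\theta$ have the same criterion: $B_i+B_j$ is positive definite for all $i\ne j$. Every $B^\tau$ satisfies this condition.*

**Proof** Let $\ell'\subset\ell^2$ be the space of sequences with $\|h\|_{\ell'}^2=\sum_kk^2h_k^2<\infty$. The inclusion is Hilbert–Schmidt. Let $D=\operatorname{diag}(e^{-k})$, and let $M$ be the symmetric matrix with entries $(kl)^{-2}e^{1/(kl)}$. It maps $\ell^2$ boundedly into $\ell'$. We first note that

$$h\in\ell^2\ \text{ and }\ (Mh)_k=O(e^{-\varepsilon k})\text{ for some }\varepsilon>0\quad\Longrightarrow\quad h=0. \tag{8}$$

Indeed, $(Mh)_k=k^{-2}f(1/k)$ for the entire function $f(z)=\sum_ll^{-2}h_le^{z/l}$. Exponential decay forces all derivatives of $f$ at $0$ to vanish. These are the moments of the finite measure $\sum_ll^{-2}h_l\delta_{1/l}$, so $h=0$.

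Define

$$H^\theta=\big(\ell^2\oplus\ell^2;\ \ell^2\oplus0,\ \operatorname{graph}D,\ \operatorname{graph}D^\theta M\big),$$

and define $R^\theta$ by the same formula with $\ell'$ in place of $\ell^2$. Let $G^\theta$ be the kernels that Proposition 7 associates with $H^\theta$. Choose positive trace class operators on $\ell'\oplus\ell'$ with $R(B^\theta)=R^\theta$. The inclusion $R^\theta\to H^\theta$ is a Hilbert–Schmidt morphism, which settles the case $\tau=\theta$.

Next, any two subspaces of $R^\tau$ have a dense sum. This amounts to saying that $D$, $D^\tau M$ and $D-D^\tau M$ have dense range on $\ell'$. For $D$ it is clear. A functional on $\ell'$ is given by a sequence $w$ with $w_k=O(k)$. If it annihilates the range of $\epsilon D-D^\tau M$, where $\epsilon\in\{0,1\}$, then testing on unit vectors gives $MD^\tau w=\epsilon Dw$. By (8), $w=0$.

Now let $\tau>\theta$, and let $T:R^\tau\to H^\theta$ be a bounded morphism. Fix $v=(h,D^\tau Mh)\in R_3^\tau$ and write $Tv=(\tilde h,D^\theta M\tilde h)$. For $N\in\mathbb N$, put $u_k=e^{(1-\tau)k}(Mh)_k$ for $k\le N$ and $u_k=0$ for $k>N$. Then

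$$v=(h-u,0)+(u,Du)+(0,r),\qquad \|u\|_{\ell'}=O(e^{(1-\tau)N}),\quad\|r\|_{\ell'}=O(e^{-\tau N}).$$

The image of the first term has zero second component. The image of the second is $(\tilde u,D\tilde u)$, with $\|\tilde u\|=O(e^{(1-\tau)N})$. Reading the $N$-th entry of the second component of $Tv$, we get

$$e^{-\theta N}|(M\tilde h)_N|\le e^{-N}\|\tilde u\|+\|T\|\,\|r\|_{\ell'}=O(e^{-\tau N}).$$

By (8), $\tilde h=0$. Thus $T$ vanishes on $R_3^\tau$. Since $R_1^\tau+R_3^\tau$ and $R_2^\tau+R_3^\tau$ are dense, the range of $T$ lies in $H_1^\theta\cap H_2^\theta=0$. Proposition 7 now gives statement 1.

For statement 2, the three subspaces of $H^\theta$ are linearly independent. Indeed, a relation among them gives $Mh_3=-D^{1-\theta}h_2$, and (8) forces it to be trivial. Hence there is no nonzero morphism to $H^\theta$ from $E$ or from $L_J$ with $|J|\ge2$, while there is one from each $L_{\{j\}}$. Proposition 7 and Theorem 9 identify the criterion. Each $B^\tau$ satisfies it by the density shown above. ■

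If $\theta<\tau$, then $B^\tau$ distinguishes $G^\theta$ from $G^\tau$. This completes Table 1. Statement 2 also shows that $\sum_jG_j^\theta B_j^\theta$, which is not universal, has universal compressions to all finite dimensional subspaces of the output space.

### 5.5 Translation Invariant Kernels

The phenomena above require scalar kernels that are not all translation invariant.

**Proposition 13** *Let $G_j(x,t)=g_j(x-t)$ on $\mathbb R^d$, let $\mathcal Y\neq0$, and let $J$ be the set of $j$ for which $G_j$ is universal. Then $K_B$ is universal if and only if $\sum_{j\in J}B_j$ is positive definite.*

**Proof** A bounded morphism $R(B)\to N(\mathcal Z)$ vanishes on $R_j$ for $j\in J$, which proves sufficiency.

For each $j\notin J$ there is a nonzero compactly supported measure $\nu_j$ with $g_j*\nu_j=0$. Let $\nu$ be the convolution of these measures, or $\delta_0$ if there are none. It is nonzero, because the Fourier transforms of the $\nu_j$ are entire. Also $g_j*\nu=0$ for all $j\notin J$. If $y_0\ne0$ lies in the null space of $\sum_{j\in J}B_j$, Lemma 2 applies with $\mu=y_0\nu$. ■

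## 6. Conclusion

For finitely many tasks, the universality criteria of sums of separable kernels on $\mathbb R^d$ are exactly the proper families of systems that contain the zero system, obey (R1) and (R2), and satisfy one $\sigma$-compactness condition. Up to three summands, this leaves a finite list of rank conditions. From four summands on, no such list exists, even for entire, strictly positive definite kernels. An extension of the theorem of Caponnetto et al. to rank conditions in that range needs further structure in the scalar kernels, such as translation invariance.

For infinitely many tasks, we have classified the criteria for $m\le2$ and only counted them for $m\ge3$. Their classification in the latter case remains open.

## References

M. A. Álvarez, L. Rosasco and N. D. Lawrence. Kernels for vector-valued functions: a review. *Foundations and Trends in Machine Learning*, 4: 195–266, 2012.

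S. Brenner. Endomorphism algebras of vector spaces with distinguished sets of subspaces. *J. Algebra*, 6: 100–114, 1967.

A. Caponnetto, C. A. Micchelli, M. Pontil and Y. Ying. Universal multi-task kernels. *J. Machine Learning Research*, 9: 1615–1646, 2008.

C. Carmeli, E. De Vito, A. Toigo and V. Umanità. Vector valued reproducing kernel Hilbert spaces and universality. *Analysis and Applications*, 8: 19–61, 2010.

S. E. Dickson. A torsion theory for abelian categories. *Trans. Amer. Math. Soc.*, 121: 223–235, 1966.

M. Enomoto and Y. Watatani. Relative position of three subspaces in a Hilbert space. arXiv:1407.6852, 2014.

T. Evgeniou, C. A. Micchelli and M. Pontil. Learning multiple tasks with kernel methods. *J. Machine Learning Research*, 6: 615–637, 2005.

P. Gabriel. Unzerlegbare Darstellungen I. *Manuscripta Math.*, 6: 71–103, 1972.

I. M. Gelfand and V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai*, 5: 163–237, 1972.

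J. C. Guella. Operator valued positive definite kernels and differentiable universality. arXiv:2003.11199, 2020.

J. C. Guella. Positive definite matrix valued kernels and their scalar valued projections: counterexamples. arXiv:2211.17137, 2022.

G. K. Kalisch. On operators on separable Banach spaces with arbitrary prescribed point spectrum. *Proc. Amer. Math. Soc.*, 34: 207–208, 1972.

L. N. Nikol'skaya. Structure of the point spectrum of a linear operator. *Math. Notes*, 15: 83–87, 1974.

W. Rudin. *Real and Complex Analysis*. 3rd edition, McGraw-Hill, 1987.

Y. W. Teh, M. Seeger and M. I. Jordan. Semiparametric latent factor models. *Proc. AISTATS*, 2005.

D. Wittwar, G. Santin and B. Haasdonk. Interpolation with uncoupled separable matrix-valued kernels. arXiv:1807.09111, 2018.

A. Zygmund. *Trigonometric Series*, Volume I. 2nd edition, Cambridge University Press, 1959.

## Appendix

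**Proof of Lemma 6** For small $|z|$, the generating function of the Chebyshev polynomials gives

$$\int\frac{1-z^2}{1-2xz+z^2}\,d\nu(x)=2\sum_{k\ge1}z^{2^k}\int p_{2^k}\,d\nu=:f(z).$$

The integral is holomorphic at every nonreal point of the open unit disc. Hadamard's gap theorem states that a series $\sum_ka_kz^{2^k}$ cannot be continued across any point of its circle of convergence (Rudin, 1987, Chapter 16). So the radius of convergence of $f$ is at least one.

The map $w=(z+1/z)/2$ sends the punctured unit disc biholomorphically onto $\mathbb C\setminus[-1,1]$. For nonreal $z$ in the disc we have

$$\int\frac{d\nu(x)}{w-x}=\frac{2z}{1-z^2}\,f(z).$$

Thus the Cauchy transform of $\nu$ extends holomorphically across $\mathbb R\setminus[-1,1]$. By the Stieltjes inversion formula, $\nu$ vanishes on that set.

The substitution $x=\cos\theta$ now turns $\nu$ into an even measure on the circle, of the same norm, whose cosine coefficients are the numbers $\int p_l\,d\nu$. Its Fejér means are trigonometric polynomials with frequencies in $\{\pm2^k\}$, and their $L^1$ norms are at most $\|\nu\|$. On such polynomials, the $L^2$ norm is bounded by an absolute constant times the $L^1$ norm (Zygmund, 1959, Chapter V, Section 8). Parseval's identity and passage to the limit give the stated inequality. ■
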